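# On finiteness of the set of $k$-means of a Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a finite mixture of spherical Gaussian distributions has infinitely many sets of $k$-means if and only if one of them is moved by a continuous group of rotations preserving the mixture. This holds in every dimension and for every $k$, with no separation or genericity assumption, and it extends to local minimizers. We also prove that every bivariate normal distribution has finitely many sets of $k$-means, up to rotation in the isotropic case. A three-dimensional example shows that non-spherical components can produce a continuum of $k$-means without any continuous symmetry. The results follow from a rigidity theorem valid for all Gaussian mixtures, whose proof combines functional transcendence with a convexity argument.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$ with distribution $\mathrm P$. A *set of $k$-means* of $\mathrm P$, also called a set of principal points or an optimal quantizer, is a set $\{a_1,\dots,a_k\}$ minimizing
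$$\Phi(a_1,\dots,a_k)=\mathrm E\min_{i}\|X-a_i\|^2 .$$
The classical limit theorems of Pollard (1981, 1982) assume that there is only one such set.

Cárcamo, Cuevas and Rodríguez (2024) studied what happens otherwise. They distinguish *discrete* non-uniqueness, where the optimal sets are isolated, from *continuous* non-uniqueness, where each is a limit of others. Their simulations attribute the slow and unstable behaviour of the algorithms mainly to the second pattern. In their examples, mostly spherical Gaussian mixtures, multiplicity comes together with symmetry. This raises a basic question: can a Gaussian mixture have a continuum of $k$-means that no symmetry explains?

We obtain the following answers, for every $k$.

- For spherical components it cannot, in any dimension. In particular, there are finitely many $k$-means sets whenever the means of the components span at least a hyperplane (Theorem 2).
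- In the plane, there are finitely many $k$-means sets for every Gaussian mixture whose means are not all equal, and for every anisotropic normal law. For an isotropic normal law there are finitely many up to rotation (Theorem 3).
- For non-spherical components in $\mathbb R^3$, such a continuum can occur (Example 3).

Earlier results concern special situations. Uniqueness holds for univariate log-concave densities (Trushkin, 1982). The optimal sets of a multivariate normal law are known for $k=2$ (Flury, 1990) and, in the standard case, for $k=3$ (Gou and Long, 2026). Gray and Karnin (1982) found several local optima for Gaussian sources. Levrard (2013) verified Pollard's non-degeneracy condition for well-separated truncated mixtures when $k$ is the number of components. Portales, Cazelles and Pauwels (2024) showed that $\Phi$ is definable in an o-minimal structure for compactly supported subanalytic densities. This gives finitely many connected components of minimizers, but does not control their dimension. To our knowledge, finiteness for general $k$ was not known even for a bivariate normal law.

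The closest precedent in method is the recent proof, by transcendence theory, that a Gaussian mixture density has finitely many modes; see Wang (2026), Améndola and Rodriguez (2026) and Okuno (2026). There the function is a finite sum of exponentials, whereas $\Phi$ involves Gaussian integrals over moving polyhedra.

Our argument runs as follows. Each cluster boundary contributes to $-\Phi$ a *positive* multiple of $e^{-b^2/2}$, where $b$ is its Mahalanobis distance to the mean of a component. If some $b$ varied along a curve of minimizers, a transcendence theorem would allow us to rescale these exponentials infinitesimally while retaining second-order optimality. But $-\Phi$ is strictly convex under this rescaling, which is incompatible with a maximum.

Section 2 contains notation and examples. Section 3 proves the transcendence result and the rigidity theorem. Section 4 derives the finiteness results.

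## 2 Symmetry and multiplicity in Gaussian mixtures

### 2.1 Definitions and notation

Throughout, $k\ge2$ and
$$\mathrm P=\sum_{l=1}^m w_l\,\mathrm P_l,\qquad \mathrm P_l=\mathcal N(\mu_l,\Sigma_l),$$
with $w_l>0$ and $\Sigma_l$ positive definite. We write $\|u\|_l=(u^\top\Sigma_lu)^{1/2}$, and $\varphi$ is the standard normal density on $\mathbb R$.

Let $\mathcal S_{\mathrm P}(k)$ be the collection of $k$-means sets, with the Hausdorff metric. Let $\mathcal M_{\mathrm P}(k)$ be the set of local minimizers $a=(a_1,\dots,a_k)$ of $\Phi$ with distinct entries. Every ordering of a $k$-means set belongs to $\mathcal M_{\mathrm P}(k)$.

Denote by $V_i$ the closed Voronoi cell of $a_i$. Every $a\in\mathcal M_{\mathrm P}(k)$ satisfies the centroid condition
$$a_i=\mathrm E(X\mid X\in V_i),\qquad i=1,\dots,k. \tag{1}$$

Indices $i\ne j$ are *adjacent* if $V_i\cap V_j$ has dimension $d-1$. The adjacency graph is connected, and adjacent pairs remain adjacent under small perturbations of $a$. Write the bisector of $a_i$ and $a_j$ as $H_{ij}=\{x:\langle u_{ij},x\rangle=c_{ij}\}$, where $u_{ij}=(a_j-a_i)/\|a_j-a_i\|$. Its signed Mahalanobis distance to $\mu_l$ is
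$$b_{ijl}=\frac{c_{ij}-\langle u_{ij},\mu_l\rangle}{\|u_{ij}\|_l}. \tag{2}$$
The pairs $(u_{ij},c_{ij})$ with $i,j$ adjacent determine the cells. By (1), they therefore determine a local minimizer.

### 2.2 Three examples

**Example 1 (a continuum caused by symmetry).** For $\mathcal N(0,\mathbb I_2)$, every rotation of a $k$-means set is again optimal. Theorem 3 shows that there is no other way of deforming an optimal set.

**Example 2 (a continuum caused by truncation).** Model C2k3 of Cárcamo et al. (2024) takes $k=3$ for the equal mixture of $\mathcal N((\pm1,0),\mathbb I_2/25)$. They truncate the components, so that the two centers sharing a component can turn freely about its mean. By Theorem 2, the untruncated mixture has only finitely many $3$-means sets, however far apart the components are placed.

**Example 3 (a continuum without continuous symmetry).** Let $S=\operatorname{diag}(1/2,1/4,-1/8)$ and
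$$\mathrm P=\tfrac12\mathcal N(0,\mathbb I_3+S)+\tfrac12\mathcal N(0,\mathbb I_3-S).$$
An isometry preserving $\mathrm P$ is linear and preserves $\mathrm E\langle u,X\rangle^4=3\|u\|^4+3(u^\top Su)^2$. It therefore conjugates $S$ to $\pm S$, and comparison of spectra shows that it is one of the eight coordinate sign changes.

Take two centers whose difference has unit direction $u$, and put $s=u^\top Su$. The coordinates orthogonal to $u$ contribute at least $2$ to $\Phi$. The optimal two-point cost of $\mathcal N(0,\sigma^2)$ is $(1-2/\pi)\sigma^2$, attained only at $\pm\sigma\sqrt{2/\pi}$. Hence
$$\Phi\ge 2+\Big(1-\frac2\pi\Big)\frac{(1+s)+(1-s)}2=3-\frac2\pi ,$$
with equality exactly for the sets $\{\pm\sqrt{2/\pi}\,u\}$ with $u^\top Su=0$. These sets form a closed curve.

## 3 Main theoretical results

A *Nash function* is a real analytic semialgebraic function. A *Nash cell* is a semialgebraic analytic manifold that is Nash diffeomorphic to an open cube, with which we identify it. Given finitely many semialgebraic sets and functions, there is a finite partition into Nash cells, compatible with the sets, on which the functions are Nash; see Bochnak, Coste and Roy (1998).

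### 3.1 A transcendence result

Let $\Omega\subset\mathbb R^n$ be an open cube, $\gamma$ an analytic arc in $\Omega$, and $z_0=\gamma(0)$. Let $A=\sum_jA_j\,\mathrm dz_j$ be a square matrix of $1$-forms on $\Omega$. We consider three assumptions.

**(Gen)** *Genericity.* No non-zero Nash function on $\Omega$ vanishes identically along $\gamma$.

**(Tri)** *Triangular form.* $A=-\mathrm dQ+B$, where $Q=\operatorname{diag}(q_\alpha)$ has Nash entries and $B$ is strictly upper triangular. Each $B_{\alpha\beta}$ is a combination, with real constant coefficients, of forms of two kinds:

- $\mathrm dh$, where $h$ is Nash and $h^2-2(q_\beta-q_\alpha)$ is constant;
- $\mathrm d\psi$, where $\psi$ is real analytic and $\cos\psi$, $\sin\psi$ are Nash.

**(Sol)** *Solvability.* There is an invertible analytic matrix $U$ on $\Omega$ with $\mathrm dU=AU$ and $U(z_0)$ equal to the identity.

Assumption (Gen) can always be arranged. Given an analytic arc and a finite semialgebraic partition, Baire's theorem shows that one part contains a subarc. Inside that part, choose a Nash cell $\Omega$ of least dimension containing a subarc. The zero set of a non-zero Nash function on $\Omega$ is a finite union of cells of smaller dimension, so (Gen) holds.

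Subtracting constants, we suppose that $q_\alpha(z_0)=0$. Give the matrix position $(\alpha,\beta)$ the *degree* $\delta=q_\beta-q_\alpha$, a function on $\Omega$. Write $B=\sum_\delta B^\delta$ for the decomposition by degree. We define:

- $\mathfrak n$, the complex Lie algebra generated by the values of all the $B^\delta$ on tangent vectors to $\Omega$;
- $\mathfrak t$, the space of complex diagonal matrices whose entries satisfy every $\mathbb Q$-linear relation satisfied by the $q_\alpha$.

The algebra $\mathfrak n$ is nilpotent and graded by degree, and $Q(z)\in\mathfrak t$ for all $z$. Each degree $\delta=q_\beta-q_\alpha$ defines a functional $\delta(\xi)=\xi_\beta-\xi_\alpha$ on $\mathfrak t$, and distinct degrees give distinct functionals. If $\nu$ has degree $\delta$, then $[\xi,\nu]=-\delta(\xi)\nu$. Thus $\mathfrak g=\mathfrak t\oplus\mathfrak n$ is a Lie algebra.

**Proposition 1.** *Assume (Gen), (Tri) and (Sol). Let $f=\lambda UI_0$, where $\lambda$ is a row of Nash functions and $I_0$ is a constant real column. Suppose that $\mathrm df=0$ at every point of $\gamma$.*

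*(i) For every $\zeta\in\mathfrak g$, the function $\lambda U\zeta I_0$ vanishes along $\gamma$.*

*(ii) If also the Hessian of $f$ is negative semidefinite along $\gamma$, then $\lambda(z_0)\zeta^2I_0\le0$ for every real $\zeta\in\mathfrak g$.*

Step 1 below follows the approach to Ax–Schanuel theorems of Blázquez-Sanz, Casale, Freitag and Nagloo (2021). Their main theorem assumes a sparse Galois group, which excludes tori, so we give a direct proof. Step 3 uses the residue argument of Ax (1971).

*Proof.* Let $\mathbb F$ be the field of germs at $t=0$ of complex meromorphic functions. We regard functions on $\Omega$ as elements of $\mathbb F$ by composing with $\gamma$. A *derivation* will mean any $\mathbb C$-linear derivation $D:\mathbb F\to\mathbb F$. For a form $\omega=\sum\omega_j\mathrm dz_j$, put $\omega(D)=\sum\omega_jDz_j$.

Assumption (Gen) has two consequences. First, $Dh=\mathrm dh(D)$ for every Nash function $h$, as one sees by differentiating its minimal polynomial. Second, the $z_j$ are algebraically independent in $\mathbb F$, so the values $Dz_j$ can be prescribed freely. In particular, a form with complex Nash coefficients that vanishes on every derivation is zero.

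We also use the following standard construction.

**(L)** Let $\mathbb K\subset\mathbb F$ be finitely generated over $\mathbb C$, and let $g\in\mathbb K$ be non-constant. Then $\mathbb K$ embeds in a field of Laurent series in a variable $s$ so that $g$ has a pole, and some derivation acts on $\mathbb K$ as $s\,\mathrm d/\mathrm ds$.

Indeed, extend $g$ to a transcendence basis $g,g_2,\dots,g_r$ and view $\mathbb K$ as a function field of one variable over $\mathbb C(g_2,\dots,g_r)$. Take a uniformizer $s\in\mathbb K$ at a pole of $g$, and extend $s\,\mathrm d/\mathrm ds$ from $\mathbb K$ to $\mathbb F$. For this derivation and $y\in\mathbb K\setminus\{0\}$, the series $Dy$ has zero constant term and the same pole order as $y$. The series $Dy/y$ has no pole and has constant term $\operatorname{ord}y$.

Define
$$\Theta(D)=U^{-1}\big(DU-A(D)U\big).$$
Steps 1–4 show that every $\zeta\in\mathfrak g$ equals $\Theta(D)$ for some $D$.

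**Step 1. The values of $\Theta$ come from a constant Lie algebra.** By (Sol), $\partial_iA_j-\partial_jA_i=[A_i,A_j]$. Hence the map $D\mapsto D-A(D)$, with values in operators on column vectors, preserves commutators. So does $D\mapsto U^{-1}(D-A(D))U=D+\Theta(D)$. This means that
$$\Theta([D_1,D_2])=D_1\Theta(D_2)-D_2\Theta(D_1)+[\Theta(D_1),\Theta(D_2)]. \tag{3}$$

The image of $\Theta$ is an $\mathbb F$-vector space. Since $\Theta(\mathrm d/\mathrm dt)=0$, equation (3) shows that it is stable under $\mathrm d/\mathrm dt$. Its reduced echelon basis is therefore constant, because the derivative of a basis vector vanishes in every pivot position. So the image is $\mathfrak h\otimes\mathbb F$ for a complex matrix space $\mathfrak h$. Applying (3) when $\Theta(D_1)$ and $\Theta(D_2)$ are constant shows that $\mathfrak h$ is a Lie algebra.

**Step 2. A formula modulo commutators.** The matrix $e^QU$ solves a linear system with coefficient $e^QBe^{-Q}=\sum_\delta e^{-\delta}B^\delta$, which takes values in $\mathfrak n$. Thus $U=e^{-Q}e^Y$ for an analytic map $Y:\Omega\to\mathfrak n$. Put
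$$\varepsilon=e^QD(e^{-Q})+DQ\in\mathfrak t\otimes\mathbb F .$$
This need not vanish, since a derivation need not obey the chain rule for the exponential. We have
$$\Theta(D)=e^{-Y}\big(\varepsilon-e^QB(D)e^{-Q}\big)e^Y+e^{-Y}D(e^Y).$$
Consequently $\mathfrak h\subset\mathfrak g$ and, modulo $[\mathfrak n,\mathfrak n]\otimes\mathbb F$,
$$\Theta(D)\equiv\varepsilon+\sum_\delta\Big(DY^\delta-\delta(\varepsilon)Y^\delta-e^{-\delta}B^\delta(D)\Big). \tag{4}$$
A bar will denote images modulo $[\mathfrak n,\mathfrak n]$. Then $\bar{\mathfrak g}=\mathfrak t\oplus\bigoplus_\delta\bar{\mathfrak n}_\delta$, and $\bar{\mathfrak n}_\delta$ is spanned by the values of $B^\delta$.

**Step 3. $\bar{\mathfrak h}$ projects onto $\mathfrak t\oplus\bar{\mathfrak n}_0$.** Let $(\sigma,\tau)$ be a linear functional on this space that vanishes on the projection of $\bar{\mathfrak h}$. Choose among the $q_\alpha$ a basis $(q_i)$ of their $\mathbb Q$-span. Put $x_i=e^{-q_i}$ and write $\sigma(\xi)=\sum c_i\xi_i$.

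In degree zero the functions $h$ in (Tri) are constant. Hence $\tau(B^0)=-\sum c'_j\,\mathrm dy_j/y_j$, where the $y_j=e^{\mathrm i\psi_j}$ have modulus one for real $t$. By (4), there is $y\in\mathbb F$ such that, for every $D$,
$$\sum_ic_i\frac{Dx_i}{x_i}+\sum_jc'_j\frac{Dy_j}{y_j}+Dy=0 .$$

Let $(e_r)$ be a $\mathbb Z$-basis of the group generated by the $c_i$ and $c'_j$. Write $c_i=\sum_r n_{ir}e_r$ and $c'_j=\sum_r n'_{jr}e_r$, and set $g_r=\prod_i x_i^{n_{ir}}\prod_j y_j^{n'_{jr}}$. Then $\sum_re_rDg_r/g_r+Dy=0$.

If some $g_r$ were non-constant, we could apply (L) at one of its poles and take constant terms. This would give a non-trivial integer relation $\sum_re_r\operatorname{ord}g_r=0$, which is impossible. So every $g_r$ is constant.

Taking moduli shows that $\sum_in_{ir}q_i$ is constant along $\gamma$. It vanishes at $z_0$, so it is zero on $\Omega$ by (Gen). Thus all $n_{ir}$ vanish and $\sigma=0$. It follows that $\tau(B^0)(D)=-\sum_r e_rDg_r/g_r=0$ for every $D$. Hence $\tau(B^0)=0$ and $\tau=0$.

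**Step 4. $\mathfrak h=\mathfrak g$.** By Step 3, and because $\bar{\mathfrak n}$ is abelian, $\bar{\mathfrak h}\cap\bar{\mathfrak n}$ is stable under $\mathfrak t$. It is therefore graded.

Suppose that it does not contain $\bar{\mathfrak n}_\delta$ for some $\delta\ne0$. Choose a non-zero functional $\tau$ on $\bar{\mathfrak n}_\delta$ vanishing on $\bar{\mathfrak h}\cap\bar{\mathfrak n}_\delta$. Extend $\tau$, and the functional $\delta$ on $\mathfrak t$, by zero to the other summands of $\bar{\mathfrak g}$. For $\zeta,\zeta'\in\bar{\mathfrak h}$,
$$0=\tau([\zeta,\zeta'])=\delta(\zeta')\tau(\zeta)-\delta(\zeta)\tau(\zeta').$$
By Step 3 we can take $\delta(\zeta')=1$. So $\tau=c\,\delta$ on $\bar{\mathfrak h}$, for a constant $c$.

Apply this relation to (4), using $\delta(\varepsilon)=e^{\delta}D(e^{-\delta})+D\delta$. With $\rho=e^\delta(\tau(Y^\delta)+c)$, it becomes
$$D\rho-\rho\,D\delta=\tau(B^\delta)(D)\qquad\text{for every }D. \tag{5}$$

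We claim that $\rho=0$. Otherwise, apply (L) at a pole of $\rho$ if $\rho$ is non-constant, and at a pole of $\delta$ if $\rho$ is constant. Let $n_1,n_2\ge0$ be the pole orders of $\rho$ and $\delta$, so that $n_1+n_2>0$. The left side of (5) has a pole of order exactly $n_1+n_2$: the second term dominates if $n_2>0$, and the first dominates if $n_2=0$.

By (Tri), the right side is a combination of logarithmic derivatives and of terms $Dh$ with $h^2-2\delta$ constant. Its pole order is at most $n_2/2$, a contradiction. Thus $\rho=0$. Now (5) gives $\tau(B^\delta)=0$, contrary to the choice of $\tau$.

Together with Step 3, this proves $\mathfrak h+[\mathfrak n,\mathfrak n]=\mathfrak g$. In particular $(\mathfrak h\cap\mathfrak n)+[\mathfrak n,\mathfrak n]=\mathfrak n$. A nilpotent Lie algebra is generated by any subspace that spans it modulo commutators. So $\mathfrak n\subset\mathfrak h$, and $\mathfrak h=\mathfrak g$.

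**Step 5. Differentiating the optimality conditions.** Given $\zeta\in\mathfrak g$, choose $D$ with $\Theta(D)=\zeta$ and put $v=(Dz_j)_j$. For every Nash row $\kappa$ and constant column $c$,
$$D(\kappa Uc)=\mathrm d(\kappa Uc)(v)+\kappa U\zeta c. \tag{6}$$
Let $f_1=\lambda U\zeta I_0$ and $f_2=\lambda U\zeta^2I_0$. Along $\gamma$, the function $f$ is constant and $\mathrm df=0$. Hence (6) gives $f_1=0$ in $\mathbb F$, which proves (i).

Next apply (6) to $f_1$ and to $\partial_jf=(\partial_j\lambda+\lambda A_j)UI_0$, all of which are zero in $\mathbb F$. We obtain
$$\mathrm df_1(v)+f_2=0,\qquad \sum_i(\partial_i\partial_jf)\,v_i+\partial_jf_1=0 .$$
Therefore $f_2=\operatorname{Hess}f(v,v)$.

If $\zeta$ is real, we may replace $D$ by its average with its conjugate under $g(t)\mapsto\overline{g(\bar t)}$. Then $v(t)$ is real for small real $t\ne0$, so $f_2(\gamma(t))\le0$ for these $t$. Letting $t\to0$ proves (ii). ∎

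### 3.2 The $k$-means functional of a Gaussian mixture

Minimizing $\Phi$ amounts to maximizing
$$\Psi(a)=\tfrac12\big(\mathrm E\|X\|^2-\Phi(a)\big)=\mathrm E\max_i\big(\langle a_i,X\rangle-\tfrac12\|a_i\|^2\big).$$
For adjacent $i,j$, put
$$\theta_{ijl}=\varphi(b_{ijl})\,\mathrm P_l(V_i\cap V_j\mid H_{ij})>0,$$
where the last factor refers to the conditional Gaussian law on $H_{ij}$.

The density $\varphi_l$ of $\mathrm P_l$ satisfies $(x-\mu_l)\varphi_l=-\Sigma_l\nabla\varphi_l$, and its surface integral over $V_i\cap V_j$ is $\theta_{ijl}/\|u_{ij}\|_l$. The divergence theorem on each cell gives
$$\Psi=\sum_{l,i}w_l\big(\langle a_i,\mu_l\rangle-\tfrac12\|a_i\|^2\big)\mathrm P_l(V_i)+\sum_l\ \sum_{i<j\ \mathrm{adjacent}}w_l\|a_i-a_j\|_l\,\theta_{ijl}. \tag{7}$$

For a positive definite $r\times r$ correlation matrix $R$, let $O_r(h;R)$ be the distribution function of $\mathcal N(0,R)$ at $h\in\mathbb R^r$. We set $O_0=1$.

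**Lemma 1.** *Fix $d,k,m$. The space of mixture parameters and tuples of distinct centers has a finite partition into Nash cells with the following properties. On each cell the adjacency graph is constant. Moreover, each of $\mathrm P_l(V_i)$ and $\mathrm P_l(V_i\cap V_j\mid H_{ij})$ is a fixed integer combination of functions $O_r(h;R)$ with Nash arguments.*

*Proof.* Each quantity is the probability that a possibly singular Gaussian vector, with semialgebraic mean and covariance, has non-positive coordinates. A coordinate of zero variance contributes a factor $0$ or $1$. After standardizing the others, we need the expectation of a product of indicators $\mathbf 1_j=\mathbf 1\{\xi_j\le h_j\}$.

Suppose that $\sum_{j\in J}c_j\xi_j=0$ almost surely, with all $c_j\ne0$. Choose the overall sign so that $\sum c_jh_j\ge0$. The numbers $c_j(\xi_j-h_j)$ cannot all be positive, so
$$\prod_{c_j>0}(1-\mathbf 1_j)\prod_{c_j<0}\mathbf 1_j=0\quad\text{almost surely}.$$
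This expresses $\prod_{j\in J}\mathbf 1_j$ as an integer combination of shorter products. Repeating the operation leaves only non-singular subvectors.

The resulting expression depends on finitely many semialgebraic conditions: which variances vanish, the signs of the corresponding means, and which sign patterns of such relations occur. Adjacency is also a semialgebraic condition. A compatible partition into Nash cells completes the proof. ∎

**Lemma 2.** *If $q,h,R$ are Nash on $\Omega$, then $e^{-q}O_r(h;R)$ is a coordinate of a solution of a system $\mathrm dI=AI$ satisfying (Tri) and (Sol). The entry of $Q$ at that coordinate is $q$, up to a constant.*

*Proof.* Let $\xi\sim\mathcal N(0,R)$. For $T\subset\{1,\dots,r\}$, define
$$q_T=q+\tfrac12h_T^\top R_T^{-1}h_T,\qquad I_T=e^{-q_T}\Pr(\xi_j\le h_j\text{ for all }j\notin T\mid\xi_T=h_T).$$
Let $h_{j|T}$ and $R_{ij|T}$ be the standardized thresholds and the correlations under this conditioning. They are Nash, and $h_{j|T}^2=2(q_{T\cup\{j\}}-q_T)$.

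Plackett's (1954) identity states that $\partial O_r/\partial R_{ij}=\partial^2O_r/\partial h_i\partial h_j$. Applied to the conditional law, it gives
$$\mathrm dI_T=-I_T\,\mathrm dq_T+\frac1{\sqrt{2\pi}}\sum_{j\notin T}I_{T\cup\{j\}}\,\mathrm dh_{j|T}+\frac1{2\pi}\sum_{\substack{i<j\\ i,j\notin T}}I_{T\cup\{i,j\}}\,\mathrm d\arcsin R_{ij|T}. \tag{8}$$
Ordering the sets $T$ by size gives (Tri).

For each $S\subset\{1,\dots,r\}$, we obtain another solution by retaining only the inequalities indexed by $S$ and setting $I_T=0$ when $T\not\subset S$. These solutions form a triangular matrix with diagonal entries $e^{-q_S}$. Normalizing it at $z_0$ gives (Sol). ∎

### 3.3 Rigidity of the cluster boundaries

We use two facts about the Pfaffian closure of the real field, whose sets and functions we call *definable*.

- It is an o-minimal structure containing the exponential function. It also contains every function on a connected definable open set whose partial derivatives are definable and $C^1$ (Speissegger, 1999).
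- It admits analytic cell decomposition (Lion and Speissegger, 2000). In particular, the fibers of a definable family are unions of a bounded number of connected analytic manifolds, compatibly with any finite collection of definable sets.

**Theorem 1.** *There is $N=N(d,k,m)$ with the following property. For every mixture $\mathrm P$ of $m$ Gaussian laws in $\mathbb R^d$, the set $\mathcal M_{\mathrm P}(k)$ is a union of at most $N$ connected analytic manifolds, called pieces. On each piece the adjacency graph is constant, and so is $b_{ijl}$ for all adjacent $i,j$ and all $l$.*

*Proof.* By (8) with $T=\emptyset$ and induction on $r$, the functions $O_r$ are definable. By Lemma 1 and (7), $\Psi$ is definable jointly in the centers and the mixture parameters. Hence the sets $\mathcal M_{\mathrm P}(k)$ form a definable family. This gives the decomposition into at most $N$ pieces, each with a constant adjacency graph.

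It remains to show that $b_{ijl}$ is constant along each analytic arc $\gamma$ in a piece. By analyticity we may pass to a subarc. We can thus assume (Gen) in a Nash cell $\Omega$ contained in a cell of Lemma 1.

Expand (7) by Lemma 1, and take the direct sum of the systems that Lemma 2 provides for its terms. This represents $\Psi$ on $\Omega$ as $\lambda UI_0$. The terms from the first sum in (7) have $q=0$. Those from $\theta_{ijl}$ have $q=b_{ijl}^2/2$, up to a constant.

Every point of $\gamma$ is a local maximizer of $\Psi$ on $\Omega$. Fix any $z_1\in\Omega$ and apply Proposition 1(ii) with $\zeta=Q(z_1)$. We get
$$\sum_l\ \sum_{i<j\ \mathrm{adjacent}}\big(w_l\|a_i-a_j\|_l\,\theta_{ijl}\big)(z_0)\,\big(b_{ijl}^2(z_1)-b_{ijl}^2(z_0)\big)^2\le0 .$$
All the weights are strictly positive. So each $b_{ijl}^2$ is constant on $\Omega$, and by continuity so is $b_{ijl}$. ∎

## 4 A characterization of continuous non-uniqueness

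### 4.1 Mixtures in arbitrary dimension

Let $L$ be the affine hull of $\mu_1,\dots,\mu_m$, and let $G$ be the group of orientation-preserving isometries fixing $L$ pointwise. This group is connected, and it is trivial when $\dim L\ge d-1$. If the components are spherical, $G$ preserves $\mathrm P$.

**Theorem 2.** *Suppose that $\Sigma_l=\sigma_l^2\mathbb I_d$ for all $l$. A point of $\mathcal M_{\mathrm P}(k)$ is isolated if and only if it is fixed by $G$, and there are at most $N(d,k,m)$ such points. Consequently:*

*(i) If $\dim L\ge d-1$, then $\mathcal M_{\mathrm P}(k)$ and $\mathcal S_{\mathrm P}(k)$ are finite.*

*(ii) If $\dim L\le d-2$, then $\mathcal S_{\mathrm P}(k)$ is finite if and only if every $k$-means set lies in $L$. Every $k$-means set is an accumulation point of $\mathcal S_{\mathrm P}(k)$ if and only if none lies in $L$.*

*Proof.* A local minimizer moved by $G$ lies on an orbit of positive dimension consisting of local minimizers with the same cost. So it is not isolated.

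For the converse, translate so that $0\in L$. By (2), the numbers $b_{ij1},\dots,b_{ijm}$ determine the affine function $x\mapsto c_{ij}-\langle u_{ij},x\rangle$ on $L$. Hence, on each piece of Theorem 1 and for adjacent $i,j$, both $c_{ij}$ and the orthogonal projection $u_{ij}^L$ of $u_{ij}$ onto $L$ are constant.

If $\dim L\ge d-1$, this leaves at most two choices for the unit vector $u_{ij}$. By connectedness it is constant on the piece. Therefore every piece is a single point.

Now suppose that $\dim L\le d-2$, so that the tuples fixed by $G$ are those in $L^k$. Let $a^*\in\mathcal M_{\mathrm P}(k)\cap L^k$, and consider a piece whose closure contains $a^*$. Every pair adjacent at $a^*$ is adjacent on this piece. By continuity and constancy, $\|u_{ij}^L\|=1$ throughout the piece for these pairs.

These pairs form a connected graph. Thus, at each point of the piece, all the centers have the same component orthogonal to $L$. That component is zero, because (1) gives $\sum_i\mathrm P(V_i)a_i=\mathrm EX\in L$.

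The piece therefore lies in $L^k$. So $u_{ij}=u_{ij}^L$ is constant on it for all its adjacent pairs, and the piece equals $\{a^*\}$. Since there are at most $N$ pieces, the theorem follows. ∎

Theorem 1 also gives finiteness for large classes of non-spherical mixtures.

**Corollary 1.** *The set $\mathcal M_{\mathrm P}(k)$ has at most $N(d,k,m)$ elements in each of the following cases.*

*(a) The covariance matrices are proportional and $\dim L\ge d-1$.*

*(b) The covariance matrices are arbitrary, $m\ge2d$, and $(\mu_1,\dots,\mu_m)$ lies outside a Lebesgue null set that depends only on the covariance matrices.*

*Proof.* It suffices to show that the distances (2) determine an oriented hyperplane locally, since then every piece is a point. In case (a), apply a linear map making all the covariances spherical. This preserves the distances, and the preceding proof leaves at most two hyperplanes.

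In case (b), consider an oriented hyperplane $(u,c)$ and a unit tangent direction $(\dot u,\dot c)$ at it. The derivative of $(c-\langle u,\mu\rangle)/\|u\|_l$ in this direction is a non-zero affine function of $\mu$. So it vanishes on a set of dimension at most $d-1$.

The hyperplane and the direction together have $2d-1$ parameters. Hence the means for which the distance map fails to be an immersion form a semialgebraic set of dimension at most $2d-1+m(d-1)<md$. ∎

### 4.2 The planar case

For a single normal law, Theorem 1 still allows each boundary to turn independently about the mean. In the plane we can exclude this.

**Theorem 3.** *Let $d=2$.*

*(i) If the means are not all equal, or if $\mathrm P=\mathcal N(\mu,\Sigma)$ with $\Sigma$ not a multiple of the identity, then $\mathcal M_{\mathrm P}(k)$ is finite.*

*(ii) If $\mathrm P=\mathcal N(\mu,\sigma^2\mathbb I_2)$, then $\mathcal M_{\mathrm P}(k)$ is a finite union of orbits of the rotations about $\mu$.*

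*Proof.* Suppose first that $\mu_1\ne\mu_2$. On a piece, the normal $u=u_{ij}$ of an adjacent pair satisfies
$$\langle u,\mu_1-\mu_2\rangle=b_{ij2}\|u\|_2-b_{ij1}\|u\|_1,$$
with constant coefficients. If $u$ varied, this identity would extend analytically to the whole unit circle. That is impossible, since the left side is odd and non-zero while the right side is even. Thus $u_{ij}$ and $c_{ij}$ are constant, and the piece is a point.

Now let $\mathrm P=\mathcal N(0,\Sigma)$. It suffices to show that along an analytic arc $\gamma$ in a piece the centers are fixed, unless $\Sigma$ is scalar, in which case their Gram matrix is fixed.

Pass to a subarc satisfying (Gen) in a Nash cell $\Omega$ of centers. We choose $\Omega$ so that the tessellation has constant incidence structure and Nash vertices. By Theorem 1 and (Gen), the distances (2) of adjacent pairs are constant on $\Omega$.

**Step 1. The differential system.** Put $W_i=\Sigma^{-1/2}V_i$ and $\bar a_i=\Sigma^{-1/2}a_i$. From now on, cells, edges and vertices refer to this transformed tessellation. Let $p_i$ be the standard Gaussian mass of $W_i$, and let $\theta_F$ be the integral of the standard Gaussian density along an edge $F$.

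An edge $F$ of $W_i$ lies on a line $\langle\nu_{iF},x\rangle=b_{iF}$, with outer unit normal $\nu_{iF}$ and constant $b_{iF}$. For a vertex $v$, let $\alpha_{iv}\in(0,\pi)$ be the angle of $W_i$ at $v$, and put $e_v=(2\pi)^{-1}e^{-\|v\|^2/2}$. If $F$ leaves $v$ in the unit direction $y$, put $h_{Fv}=-\langle v,y\rangle$. Then $h_{Fv}^2=\|v\|^2-b_{iF}^2$.

When an edge turns about the origin by $\mathrm d\psi$, its normal displacement at tangential coordinate $s$ is $-s\,\mathrm d\psi$. Integrating along the edges gives the first of the equations
$$\mathrm dp_i=\sum_{v\in W_i}e_v\,\mathrm d\alpha_{iv},\qquad \mathrm d\theta_F=\sum_{v\in F}e_v\,\mathrm dh_{Fv},\qquad \mathrm de_v=-\tfrac12e_v\,\mathrm d\|v\|^2, \tag{9}$$
and the other two are immediate. If $F,F'$ are the edges of $W_i$ at $v\ne0$, differentiating the angles between $v$ and their normals gives
$$\mathrm d\alpha_{iv}=-\frac{b_{iF}\,\mathrm dh_{Fv}+b_{iF'}\,\mathrm dh_{F'v}}{\|v\|^2}. \tag{10}$$

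System (9) satisfies (Tri), with $q=0$ for cells and edges and $q_v=\|v\|^2/2$ up to a constant. The entries of $Be^{-Q}$ are closed forms: either $q_v$ is constant, or $\mathrm dh_{Fv}$ and $\mathrm d\alpha_{iv}$ are multiples of $\mathrm dq_v$ on a dense set. So (Sol) holds with
$$U=e^{-Q}+Z,\qquad Z(z)=\int_{z_0}^zBe^{-Q}\in\mathfrak n .$$
Elements of $\mathfrak n$ have non-zero entries only in cell or edge rows and vertex columns. In particular $U\zeta=\zeta$ for $\zeta\in\mathfrak n$.

**Step 2. The centroid equations hold on all of $\Omega$.** By (7), $\Psi=\lambda UI_0$, where $\lambda$ has zero vertex entries. For $\zeta\in\mathfrak n$, Proposition 1(i) shows that the Nash function $\lambda\zeta I_0$ vanishes along $\gamma$, and hence on $\Omega$. Taking $\zeta=Z(z)$ gives $\Psi(z)=\lambda(z)I_0$.

Thus $\Psi$ is Nash on $\Omega$. Being constant along $\gamma$, it is constant on $\Omega$. Points of $\Omega$ near $z_0$ are consequently local maximizers too. By (1), the divergence theorem and analyticity,
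$$p_i\bar a_i+\sum_{F\subset W_i}\theta_F\nu_{iF}=0\quad\text{on }\Omega. \tag{11}$$
We may therefore apply Proposition 1(i) to each coordinate of the left side of (11).

**Step 3. A vertex of varying norm forces a cancellation.** Suppose that $x=\|v_0\|^2$ is non-constant for some vertex $v_0$. The vertices of the same degree $\delta=q_{v_0}$ satisfy $\|v\|^2=x+\kappa_v$, with $\kappa_v$ constant. Let $\mathcal V$ be the set of those with $\kappa_v=0$. By (Gen), we can move $z_0$ along $\gamma$ so that $\mathrm dx\ne0$ there, and $v\ne0$ and $h_{Fv}\ne0$ for all vertices of this degree.

Near $z_0$ we have $B^\delta=C(x)\,\mathrm dx$, with $C(x)\in\mathfrak n$. Split $C=C'+C''$, where $C'$ retains only the entries in cell rows and in the columns of $\mathcal V$. By (10), the entries of $C'$ are constant combinations of functions $x^{-1}(x-c)^{-1/2}$. Those of $C''$ are constant combinations of functions $(x-c)^{-1/2}$ and $(x+\kappa)^{-1}(x-c)^{-1/2}$ with $\kappa\ne0$.

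The functions $(x-c)^{-1/2}$, for distinct $c$, are linearly independent over $\mathbb C(x)$. So these two spans meet only in zero. Every linear functional that annihilates all the $C(x)$ therefore annihilates all the $C'(x)$, and hence $C'(x)\in\mathfrak n$.

Apply Proposition 1(i) to (11) with $\zeta=C'(x(z_0))$. Since $e_v$ is the same for all $v\in\mathcal V$, we obtain at $z_0$
$$\sum_{v\in\mathcal V\cap W_i}g_{iv}=0,\qquad\text{where}\quad g_{iv}=\frac{b_{iF}}{h_{Fv}}+\frac{b_{iF'}}{h_{F'v}}, \tag{12}$$
for every cell with $\bar a_i\ne0$. There is at most one other cell. Since $\sum_ig_{iv}=0$ at each vertex, (12) holds for that cell as well.

**Step 4. The cancellation is impossible.** The points of $\mathcal V$ lie on a circle centered at the origin, and no edge is tangent to the circle at these points. If the edges of $W_i$ leave $v$ at angles $\beta$ and $\beta'=\beta+\alpha_{iv}$ from the outward radial direction, then
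$$g_{iv}=\tan\beta'-\tan\beta=\frac{\sin\alpha_{iv}}{\cos\beta\cos\beta'} .$$
So $g_{iv}<0$ exactly when one edge points into the disc and the other points out. If both pointed out, the convex cell would meet the closed disc only at $v$, contradicting (12). Hence $g_{iv}>0$ means that both edges point into the disc. We call such a corner *inner*.

An arc of the circle leaving $v\in\mathcal V$ starts in the interior of a cell with $g_{iv}<0$. By (12), that cell has an inner corner at another point of $\mathcal V$.

Consider all triples $(W,w,J)$, where the cell $W$ has an inner corner at $w\in\mathcal V$ and $J$ is an arc of the circle from $w$ to another point $v\in\mathcal V\cap W$. Such triples exist by the preceding paragraph. Choose one with $J$ shortest.

Let $W'\ne W$ be the cell in which $J$ starts at $w$. Its interior misses the chord $[w,v]\subset W$. By convexity, its intersection with the closed disc lies in the circular segment bounded by the chord and $J$. It has an inner corner at a point of $\mathcal V\cap J$ other than $w$, and minimality forces this point to be $v$.

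Thus $(W',v,J)$ is also a minimal triple. Repeating the argument yields a cell $W''\ne W'$ that contains $v$ and $w$ and has interior points in the same segment. Both $W'$ and $W''$ contain the chord and have interior points on the same side of it. Their interiors therefore overlap, a contradiction. We conclude that every vertex has constant norm on $\Omega$.

**Step 5. The tessellation moves rigidly.** All the $h_{Fv}$ are now constant. By (10), so are the angles at every non-zero vertex. If the origin is a vertex, the forms $\mathrm d\alpha_{i0}$ are the only remaining entries of $B$. Proposition 1(i) applied to (11) then gives $\bar a_i(z_0)\,\mathrm d\alpha_{i0}=0$. The centroid $\bar a_i$ is interior to $W_i$, so it is non-zero, and these angles are constant too.

The edges of a planar Voronoi diagram either form a connected graph or are all parallel. Hence all the normals turn by a common rotation $R_z$. As the $b_{iF}$ are constant, $W_i(z)=R_zW_i(z_0)$, and (11) gives $\bar a_i(z)=R_z\bar a_i(z_0)$. If $\Sigma$ is scalar, the Gram matrix of the centers is therefore constant. Each piece, being connected, lies in one rotation orbit, which proves (ii).

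Finally, suppose that $R_z$ is non-constant. The edge between $W_i$ and $W_j$ has normal direction $\Sigma(\bar a_j-\bar a_i)$. Let $y=\bar a_j(z_0)-\bar a_i(z_0)$, and let $\nu$ be the normal at $z_0$. Then $R^{-1}\Sigma Ry$ is parallel to $\nu$ for an interval of rotations $R$, and by analyticity for all of them. Averaging over $R$ shows that $y$ is parallel to $\nu$. So every direction is an eigenvector of $\Sigma$, and $\Sigma$ is scalar. This completes the proof of (i). ∎

## 5 Conclusions

1. For spherical Gaussian mixtures, continuous non-uniqueness is always due to a rotational symmetry. If the means span a hyperplane, no choice of $k$, however unsuitable, can produce it. This includes Gaussian kernel density estimates built from data that span the space.

2. In the finite cases, the limit of the empirical within-cluster sum of squares found by Cárcamo et al. (2024) is the minimum of finitely many jointly normal variables, provided their search region contains the $k$-means. Finiteness does not imply uniqueness, so their testing problem remains relevant for these models.

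3. Some cases remain open. We have not proved finiteness up to symmetry for a single normal law when $d\ge3$, for spherical mixtures with $d\ge3$ and $\dim L\le d-2$, or for concentric planar mixtures. Theorem 1 applies to all of them, but Example 3 shows that it cannot suffice by itself. The bound $N(d,k,m)$ is not explicit.
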